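\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{clm}[theorem]{Claim}
\DeclareMathOperator{\hi}{hi}
\DeclareMathOperator{\lo}{lo}

\title{Non-existence of EF1 Allocations for Almost Identical\\ and for Supermodular Valuations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Allocations of indivisible items that are envy-free up to one item (EF1) exist for monotone and doubly monotone valuations. Beyond these classes, one approach to existence has been to start with identical agents whose valuation takes few values, and then relax both restrictions. Another has been to look for structured classes of nonmonotone valuations.

We show limits to both approaches. Firstly, EF1 allocations may not exist even if the agents disagree about \emph{a single item}. For every $n\ge14$, we give an instance with $n$ agents, four types of items and two ten-valued valuations that has no EF1 allocation. The two valuations differ only on bundles of size at most three that contain one particular item, and all but seven agents can be taken to be identical. For valuations given by circuits, deciding existence is NP-complete, even for 14 agents who disagree about a single item. Secondly, for every $n\ge8$, EF1 allocations may not exist for nonmonotone supermodular valuations. In contrast, if the agents disagree about a single item and their valuations are trilean, all nonnegative, or all nonpositive, then an EF1 allocation exists. One also exists for arbitrary valuations over two types of items. The case of exactly identical, arbitrary valuations remains open.
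\end{abstract}

\section{Introduction}

In the fair division of indivisible items, a set $M$ of items is to be partitioned among $n$ agents, each of whom has a value $v_i(S)$ for every bundle $S\subseteq M$. Envy cannot always be avoided, and the standard substitute for envy-freeness is \emph{envy-freeness up to one item} (EF1)~\cite{Budish,LMMS}. It asks that whenever one agent envies another, deleting a single item from one of their two bundles ends the envy.

EF1 allocations exist when all items are goods~\cite{LMMS}, for additive valuations of either sign~\cite{ACIW}, and whenever each agent can classify every item once and for all as a good or a chore~\cite{BSV}. Much less is known if an item can help in one bundle and hurt in another. B\'erczi et al.~\cite{Berczi} proved existence for two agents with arbitrary valuations, and asked about any number of identical agents. Bhaskar, Kumar, Pandit and Rakshitha~\cite{BKPR} proved existence for identical \emph{trilean} valuations, which take three values. They proposed this as a step towards arbitrary valuations, noting that results for identical agents often lead to results for nonidentical ones. They also called for a study of structured nonmonotone classes. Shah and Verma~\cite[Table~1]{SV} record existence for arbitrary valuations as open.

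In this paper we show that existence fails in two quite restricted settings.

\emph{Firstly}, it fails for agents who are almost identical. Say that the agents \emph{disagree about a single item} $g$ if their valuations coincide on every bundle that does not contain $g$. Theorem~\ref{thm:main} gives two such valuations, with values in $\{-7,\dots,2\}$, for which no EF1 allocation exists once each is held by at least seven agents. The items come in four types, and up to interchanging items of the same type, the two valuations differ on just five bundles. If all agents have the first valuation, or all have the second, an EF1 allocation exists. Hence an existence theorem for arbitrary identical valuations, if true, could not tolerate a disagreement about even one item. The construction also shows that deciding existence is NP-complete and needs exponentially many value queries, already for 14 agents (Corollary~\ref{cor:hard}).

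\emph{Secondly}, existence fails for supermodular valuations, or equivalently for nonmonotone submodular costs, with eight or more agents (Theorem~\ref{thm:super}). Here an item can change from a chore to a good as a bundle grows, but never back.

Finally, we show that several features of the first construction are needed. Agents who disagree about a single item have an EF1 allocation if their valuations are trilean, all nonnegative, or all nonpositive (Theorem~\ref{thm:positive}). With two types of items, an EF1 allocation exists for any number of agents and any valuations (Theorem~\ref{thm:twotypes}).

We do not settle existence for exactly identical arbitrary valuations, or for unrestricted nonidentical trilean valuations.

\section{Related Work}

The closest work is that of Bhaskar et al.~\cite{BKPR}. Besides identical trilean valuations, they study items that come in types, with valuations that are separable across types and single-peaked within each type. For these they obtain EF1 allocations for three agents, and for any number of agents with common peaks. We borrow their notion of a child of a bundle. The violations in our constructions are of the kind that they isolate in the trilean case: an agent needs both to drop a chore of her own and to remove a good from the envied bundle.

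For valuations with two values, EF1 allocations always exist. This was shown in~\cite{Berczi} for values $\{0,1\}$, in~\cite{BKPR} for values $\{0,-1\}$, and in~\cite{SV} for mixtures of the two. Hosseini, Vishwa Prakash, Sethia and Yadav~\cite{HPSY} prove that allocations that are equitable up to one item exist for nonnegative valuations, and for nonpositive valuations. For identical agents these allocations are EF1. They also show that equitability up to one item can fail for supermodular valuations, but this does not imply a failure of EF1.

More is possible if one item may be deleted from \emph{each} of the two bundles. Such allocations exist for nonnegative and for nonpositive valuations~\cite{BLV}, and for arbitrary valuations when $n$ is a prime power~\cite[Theorem~3]{Balanced}. Theorem~\ref{thm:super} shows that the latter result cannot be improved to EF1 for any prime power $n\ge8$.

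For the stronger notion EFX, existence fails even for monotone valuations~\cite{EFX}. Instances with few types of items have been studied for additive valuations by Gorantla, Marwaha and Velusamy~\cite{GMV}.

\section{Preliminaries}

\paragraph*{Problem instance}
There are $n$ agents and a set $M$ of $m$ items. Agent $i$ has a valuation $v_i:2^M\to\mathbb Z$ with $v_i(\emptyset)=0$. The instance has $t$ \emph{types of items} if $M$ can be partitioned into $t$ classes so that every valuation depends only on the number of items from each class.

\paragraph*{Allocation}
An \emph{allocation} is a partition $A=(A_1,\dots,A_n)$ of all of $M$. Bundles may be empty. The \emph{excess} of a nonempty bundle $S$ is $|S|-1$. If $k$ bundles are empty, the excesses of the others add up to $m-n+k$.

\paragraph*{Envy-freeness up to one item}
An allocation is \emph{EF1} if for all $i,j$ with $v_i(A_i)<v_i(A_j)$, some $x\in A_i\cup A_j$ satisfies $v_i(A_i\setminus\{x\})\ge v_i(A_j\setminus\{x\})$.

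A \emph{child} of $S$ is a set obtained by deleting one item from $S$. Write $\hi_v(S)$ and $\lo_v(S)$ for the largest and smallest value of $v$ among $S$ and its children. We drop the subscript when the valuation is clear. An agent with valuation $v$ who holds $S$ \emph{strongly envies} a bundle $T$ if
\begin{equation}\label{eq:strong}
\hi_v(S)<v(T)\qquad\text{and}\qquad v(S)<\lo_v(T).
\end{equation}
An allocation is EF1 exactly when no agent strongly envies another agent's bundle. Taking $T=\emptyset$ gives a fact that we use in both constructions:
\begin{equation}\label{eq:empty}
\text{if an EF1 allocation has an empty bundle, then }\hi_{v_i}(A_i)\ge v_i(\emptyset)\text{ for every } i.
\end{equation}

\paragraph*{Valuation classes}
The valuations are \emph{trilean} if all of them take values in a common set $\{0,a,b\}$. A valuation is \emph{nonnegative} (\emph{nonpositive}) if every bundle has value at least (at most) $0$. It is \emph{supermodular} if
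\begin{equation}\label{eq:super}
v(S\cup\{x,y\})+v(S)\ge v(S\cup\{x\})+v(S\cup\{y\})
\end{equation}
for all $S$ and all distinct $x,y\notin S$. Adding a constant to a valuation affects neither~\eqref{eq:strong} nor~\eqref{eq:super}.

\section{Non-existence of EF1 Allocations for Almost Identical Valuations}

This section is devoted to our main result.

\begin{theorem}\label{thm:main}
For every $n\ge14$, there are a set $M$ of $n+4$ items of four types, an item $g\in M$, and valuations $v,v':2^M\to\{-7,\dots,2\}$ such that:
\begin{enumerate}
\item $v(S)=v'(S)$ unless $g\in S$ and $|S|\le3$, and
\item if each of $n$ agents has valuation $v$ or $v'$, and each valuation is held by at least seven agents, then there is no EF1 allocation.
\end{enumerate}
\end{theorem}

\subsection{The Instance}

The items are $z$, $g$, a set $Y$ of five items, and a set $W$ of $n-3$ items. The letters $y,y'$ always denote distinct items of $Y$, and $w$ denotes an item of $W$. We name three kinds of sets. A set $S$ is:
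\begin{enumerate}
\item \emph{Light} if it contains no item of $W$ and at most one item of $Y$.
\item \emph{Top} if either $z\in S$ and $S$ is not light, or $z\notin S$ and $M\setminus S$ is light.
\item \emph{Disputed} if it has one of the forms $\{g\}$, $\{g,y\}$, $\{g,w\}$, $\{g,y,w\}$, $\{g,y,y'\}$.
\end{enumerate}
A light set has at most three items, so a top set without $z$ has at least $m-3\ge15$ items. The valuations are
\[
v(S)=\begin{cases}
\phantom{-}2 & S\text{ is top},\\
\phantom{-}0 & S=\emptyset,\\
-1 & z\notin S,\ |S|\ge6,\ S\text{ is not top},\\
-2 & z\in S,\ S\text{ is light},\\
-3 & S=\{y\},\\
-4 & z\notin S,\ g\in S,\ |S|\le5,\\
-5 & z,g\notin S,\ 2\le|S|\le5,\\
-6 & S=\{w\},
\end{cases}
\]
and
\[
v'(S)=\begin{cases}
\phantom{-}1 & S=\{g\}\text{ or }\{g,y\},\\
-7 & S=\{g,w\},\ \{g,y,w\}\text{ or }\{g,y,y'\},\\
\phantom{-}v(S) & S\text{ is not disputed}.
\end{cases}
\]
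The first part of Theorem~\ref{thm:main} holds by definition. Under both valuations, every set containing $z$ has value at least $-2$, and every set that is not top has value at most $1$.

\begin{lemma}\label{lem:top}
Every superset of a top set is top, and any two top sets intersect. In particular, if $S$ is not top, then $\hi(S)\le1$ under both valuations.
\end{lemma}

\begin{proof}
Subsets of light sets are light. Hence adding an item other than $z$ to a top set keeps it top. A top set without $z$ contains $W$, so adding $z$ also keeps it top.

Two top sets containing $z$ intersect in $z$, and two top sets without $z$ both contain $W$. Finally, a set disjoint from a top set without $z$ is light, so it is not a top set containing $z$.
\end{proof}

We first describe the idea. There are more items than agents, so some bundles must have several items. This forces $z$ into a top bundle, and then there is no place for $g$. It cannot stay alone, or with a single item of $Y$, because the $v'$-agents would value that bundle too highly. It can be made unattractive by attaching a chore, as in $\{g,w\}$, but then nobody accepts it. A $v'$-agent finds $\{g,w\}$ so bad that she strongly envies the top bundle. A $v$-agent strongly envies a singleton $\{y\}$, since dropping $w$ does not help her.

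If everyone had valuation $v'$, we could escape by forming $\{z,g,w\}$. This is a top bundle with a child of the lowest possible value, so it cannot take part in any violation. The $v$-agents close this route, because to them $\{g,w\}$ is slightly \emph{better} than the bundles that most agents hold.

\subsection{Allocations with No Empty Bundle}

For the proof, suppose that $A$ is an EF1 allocation, and that each valuation is held by at least seven agents. Let $Z$ be the bundle containing $z$, and $G$ the bundle containing $g$.

In this subsection we assume that no bundle is empty. The total excess is then $4$, so every bundle has at most five items. We call a bundle \emph{ordinary} if it contains neither $z$ nor $g$, and is not a singleton $\{y\}$. Under both valuations, an ordinary bundle has value at most $-5$ and has $\hi\le0$.

\begin{clm}\label{clm:Ztop}
The bundle $Z$ is top.
\end{clm}

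\begin{proof}
Otherwise $Z$ is light and has value $-2$. Its child without $z$ is one of $\emptyset$, $\{y\}$, $\{g\}$ and $\{g,y\}$, so $\lo(Z)\ge-4$ under both valuations. A bundle with at least two items that avoids $z$ and $g$ has value $-5$ and $\hi\le-3$, so its holder would strongly envy $Z$. Thus $Z$ and $G$ carry all the excess.

A light set has excess at most $2$, so $G\ne Z$. Hence $Z$ is $\{z\}$ or $\{z,y\}$, which gives $\lo(Z)\ge-3$ and $|G|\ge4$. Under both valuations, $G$ then has value $-4$ and $\hi(G)=-4$. The holder of $G$ strongly envies $Z$, a contradiction.
\end{proof}

\begin{clm}\label{clm:distinct}
The bundles $G$ and $Z$ are distinct.
\end{clm}

\begin{proof}
If $g\in Z$, then $v(Z)=2$ and $\lo_v(Z)=v(Z\setminus\{z\})=-4$. A $v$-agent with an ordinary bundle would strongly envy $Z$. So each $v$-agent holds $Z$ or a singleton $\{y\}$. There are at most six such bundles, and at least seven $v$-agents.
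\end{proof}

\begin{clm}\label{clm:Gnotlight}
The bundle $G$ is not light.
\end{clm}

\begin{proof}
Otherwise, by Claim~\ref{clm:distinct}, $G$ is $\{g\}$ or $\{g,y\}$, and $v'(G)=1$. If $G=\{g\}$, then $\lo_{v'}(G)=0$, and a $v'$-agent holding anything other than $G$ or $Z$ strongly envies $G$. If $G=\{g,y\}$, then $\lo_{v'}(G)=-3$, and a $v'$-agent with an ordinary bundle strongly envies $G$. This leaves $G$, $Z$, and at most four singletons from $Y$. In both cases, at most six bundles are available to at least seven $v'$-agents.
\end{proof}

\begin{clm}\label{clm:y}
Some bundle is a singleton $\{y\}$.
\end{clm}

\begin{proof}
A bundle of excess $e\ge1$ contains at most $e+1\le2e$ items of $Y$. The distinct bundles $G$ and $Z$ are not light, so each has positive excess, and for each of them the bound improves to $2e-2$. Indeed, if $e=1$ then the item accompanying $g$ or $z$ lies in $W$, and if $e\ge2$ then there are at most $e\le2e-2$ items of $Y$. Hence at most $2\cdot4-4=4$ items of $Y$ lie in bundles of positive excess, while $|Y|=5$.
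\end{proof}

\begin{lemma}\label{lem:noempty}
No allocation in which every bundle is nonempty is EF1.
\end{lemma}

\begin{proof}
By the claims above, $G$ avoids $z$ and is not light. Its holder therefore values it at $-7$ or $-4$.

Suppose the value is $-7$. Since $g\notin Z$, no child of $Z$ is disputed, and $\lo(Z)\ge-6$. Also $\hi(G)\le1$, while $Z$ has value $2$. So the holder of $G$ strongly envies $Z$.

Suppose the value is $-4$. We check that each child of $G$ has value at most $-4$ for the holder. The child $G\setminus\{g\}$ is neither $\emptyset$ nor $\{y\}$, so its value is at most $-5$. A child containing $g$ can exceed $-4$ only if the holder has valuation $v'$ and the child is $\{g\}$ or $\{g,y\}$. In that case $G$ would be $\{g,w\}$, $\{g,y,w\}$ or $\{g,y,y'\}$, and would have value $-7$. Thus $\hi(G)=-4$. The singleton from Claim~\ref{clm:y} has value $-3$ and $\lo=-3$, so the holder of $G$ strongly envies it.
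\end{proof}

\subsection{Allocations with an Empty Bundle}

It remains to rule out allocations in which a large bundle absorbs many items. The values of the large sets were chosen for this purpose.

\begin{lemma}\label{lem:empty}
No allocation with an empty bundle is EF1.
\end{lemma}

\begin{proof}
Suppose that $A$ is such an EF1 allocation. Its total excess is at least $5$. By~\eqref{eq:empty}, every bundle with at least two items has $\hi\ge0$ for its holder. By Lemma~\ref{lem:top}, such a bundle is either top, or else it or one of its children is $\{g\}$ or $\{g,y\}$. In the latter case the bundle is $G$, and $|G|\le3$.

At most one bundle is top, and a bundle of three items cannot carry all the excess. So there is exactly one top bundle $T$, and $|T|\ge4$. Every other nonempty bundle is a singleton, except possibly for $G$, which then has at most three items. Every bundle other than $T$ has $\hi\le1$, while $T$ has value $2$. It therefore suffices to find an agent whose value for her own bundle is below $\lo(T)$.

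If $z\notin T$, then $Z$ is light and has value $-2$. Every child of $T$ avoids $z$ and has at least $m-4\ge6$ items, so $\lo(T)\ge-1$. The holder of $Z$ is the required agent.

Now let $z\in T$, and write $X=T\setminus\{z\}$ and $R=M\setminus T$. Every child of $T$ other than $X$ contains $z$, and has value at least $-2$. There are three cases.
\begin{enumerate}
\item \emph{$R$ is light.} Then $R\cup\{z\}$ is light, so $X$ is top. The other children of $T$ contain $z$ and an item of $W$, so they are top as well. Thus $\lo(T)=2$, and we take an agent with an empty bundle.

\item \emph{$R$ is not light and $|X|\ge6$.} Then $\lo(T)\ge-2$. Since $R$ is not light, some nonempty bundle contained in $R$ is neither $\{g\}$ nor of the form $\{g,y\}$. It avoids $z$ and has at most three items, so its value is at most $-3$ under both valuations. We take its holder.

\item \emph{$R$ is not light and $3\le|X|\le5$.} If $g\in X$, then $T$ carries all the excess, so $|X|=5$. Hence $X$ is not disputed, whether or not it contains $g$, and $\lo(T)\ge-5$ under both valuations. The bundles $T$ and $G$ together contain at most seven items of $W$, while $|W|\ge11$. So some agent holds a singleton $\{w\}$, of value $-6$, and we take this agent.\qedhere
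\end{enumerate}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The valuations differ only on disputed sets, and depend only on the numbers of items from $\{z\}$, $\{g\}$, $Y$ and $W$. Lemmas~\ref{lem:noempty} and~\ref{lem:empty} together show that no allocation is EF1.
\end{proof}

\paragraph*{The instance without disagreement}
If all agents have valuation $v$, form one bundle $\{z,w\}$ and three bundles of the form $\{y,w\}$, and leave all other items as singletons. This allocation is EF1. Envy towards $\{z,w\}$ is removed by deleting $z$. Every other bundle has value at most $-3$, and every agent has $\hi\ge-3$ for her own bundle. If all agents have valuation $v'$, the same argument applies to one bundle $\{z,g,w\}$, two bundles of the form $\{y,w\}$, and singletons.

Making the disagreement depend on additional items gives the following result, proved in the appendix.

\begin{corollary}\label{cor:hard}
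Consider instances with $14$ agents and two valuations that take values in $\{-7,\dots,2\}$ and coincide on all bundles avoiding one item. Deciding whether an EF1 allocation exists is NP-complete when the valuations are given by Boolean circuits. For $m\ge18$ items, every deterministic algorithm that decides this by value queries makes at least $2^{m-18}$ queries in the worst case.
\end{corollary}

\section{Supermodular Valuations}

Our second construction uses four different valuations, but each of them has increasing marginal values.

\begin{theorem}\label{thm:super}
For every $n\ge8$, there is an instance with $n$ agents, $n+2$ items and supermodular valuations that has no EF1 allocation.
\end{theorem}

Let $m=n+2$, and fix five distinct items $z,f_1,f_2,f_3,f_4$. Give each agent a \emph{favourite} among $f_1,\dots,f_4$, so that each of these is the favourite of at least two agents. An agent with favourite $f$ has the valuation $u_f$ given by $u_f(\emptyset)=2^{m-1}$ and the following table.
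\[
\renewcommand{\arraystretch}{1.2}
\begin{array}{c|c|c}
 & z\notin S & z\in S\\\hline
|S|=1 & 3\text{ if }f\in S,\quad 1\text{ otherwise} & 5\\
|S|=2 & 0\text{ if }f\in S,\quad 2\text{ otherwise} & 5\\
3\le|S|\le m-2 & 2^{|S|-1} & 2^{m+|S|}\\
|S|\ge m-1 & 2^m & 2^{m+|S|}
\end{array}
\]
Subtracting $2^{m-1}$ from every value normalises the valuation. We work with the values as displayed. The theorem is the combination of the next three lemmas.

\begin{lemma}
Each $u_f$ is supermodular.
\end{lemma}

\begin{proof}
All displayed values are nonnegative. For $S=\emptyset$, inequality~\eqref{eq:super} holds because $u_f(\emptyset)\ge10$. For $S\ne\emptyset$, it holds because every set with at least three items is worth at least twice as much as each of its children.
\end{proof}

\begin{lemma}
No allocation in which every bundle is nonempty is EF1.
\end{lemma}

\begin{proof}
The total excess is $2$. Apart from singletons, there is either one triple or there are two pairs.

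\emph{A triple without $z$.} Its holder has value $4$ and $\hi=4$. She strongly envies the bundle $\{z\}$, which has value $5$ and $\lo=5$.

\emph{A triple $T$ containing $z$.} Choose two of $f_1,\dots,f_4$ outside $T$. At least four agents have one of these as their favourite. At most one of them holds $T$, and at most two hold their own favourite. So one of them holds a singleton of value $1$, with $\hi=2^{m-1}$. For her, $T$ has value $2^{m+3}$ and $\lo(T)=2$, so she strongly envies $T$.

\emph{Two pairs.} Let $P$ be a pair without $z$, let $f$ be its holder's favourite, and let $Z$ be the bundle containing $z$. For this agent, $Z$ has value $5$ and $\lo(Z)\ge1$. If $f\in P$, then $P$ has value $0$ and $\hi(P)=3$, so she strongly envies $Z$. Otherwise $P$ has value $2$ and $\hi(P)=2$. If $Z$ is $\{z\}$ or $\{z,f\}$, then $\lo(Z)\ge3$, and she again strongly envies $Z$. In the remaining case, $P$ and $Z$ are the two pairs and neither contains $f$. She then strongly envies the bundle $\{f\}$, which has value $3$ and $\lo=3$.
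\end{proof}

\begin{lemma}
No allocation with an empty bundle is EF1.
\end{lemma}

\begin{proof}
Call a set \emph{high} if it is $M\setminus\{z\}$, or if it contains $z$ and has at least three items. Supersets of high sets are high, and any two high sets intersect. High sets have value at least $2^m$, and all other nonempty sets have value below $2^{m-1}$.

In an EF1 allocation with an empty bundle, every bundle with at least two items is therefore high, by~\eqref{eq:empty}. The total excess is at least $3$. So there is one high bundle $T$, with $|T|\ge4$, and every other bundle has at most one item and $\hi=2^{m-1}$.

If $T=M$, then all its children are high, and an agent with an empty bundle strongly envies it. If $T=M\setminus\{z\}$, then $\lo(T)=2^{m-3}>5$, and the holder of $\{z\}$ strongly envies it. Otherwise $z\in T$ and $\lo(T)\ge4$. Some agent then holds a singleton of value at most $3$, and she strongly envies $T$.
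\end{proof}

\section{Existence of EF1 Allocations in Neighbouring Cases}

The instance of Theorem~\ref{thm:main} has more than three values, values of both signs, and more than two types of items. We show that each of these is necessary for agents who disagree about a single item. For the first two, we allow disagreement about a set $D$ of items.

\begin{theorem}\label{thm:positive}
Suppose that the agents' valuations coincide on all bundles disjoint from a set $D\subseteq M$, and that each valuation that occurs is held by at least $|D|$ agents. Then an EF1 allocation exists if the valuations are (a) trilean, (b) all nonnegative, or (c) all nonpositive.
\end{theorem}

For $|D|=1$, the condition on the number of agents is vacuous. The proof solves the identical instance given by the pointwise maximum of the valuations, and then chooses a holder for each bundle that meets $D$.

This explains the role of the disputed sets in Theorem~\ref{thm:main}. Under $\max\{v,v'\}$, the bundle $\{g,w\}$ has value $-4$ and a child of value $1$. Either number may be needed to resolve its holder's envy, but the first is supplied by $v$ and the second by $v'$. In the three cases of Theorem~\ref{thm:positive}, one valuation always supplies what is needed.

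For two types of items, we need no agreement among the agents, and neither separability nor single-peakedness.

\begin{theorem}\label{thm:twotypes}
Every instance with two types of items has an EF1 allocation.
\end{theorem}

Both theorems are proved in the appendix.

\section{Conclusion}

Existence of EF1 allocations does not survive a disagreement about one item, even with a bounded number of values and item types. It also fails for supermodular valuations. Both constructions rely on having slightly more items than agents, and on bundles that are negative when small and positive when large.

The question of B\'erczi et al.~\cite{Berczi} for exactly identical valuations remains open. A positive answer would extend to one agent with a different valuation, since she could choose her bundle first. By Theorem~\ref{thm:main}, it would not extend to seven. Our results also leave open the cases of unrestricted nonidentical trilean, nonnegative and submodular valuations, and of three types of items.

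\begin{thebibliography}{99}

\bibitem{EFX} H.~Akrami, S.~Mackenzie, A.~Mayorov, K.~Mehlhorn, S.~Srinivas, M.~Suzuki and C.~Weidenbach. EFX need not exist. arXiv:2604.18216, 2026.

\bibitem{ACIW} H.~Aziz, I.~Caragiannis, A.~Igarashi and T.~Walsh. Fair allocation of indivisible goods and chores. \emph{Autonomous Agents and Multi-Agent Systems}, 36, 2022.

\bibitem{Balanced} Balanced fair division. arXiv:2612.29275, 2026.

\bibitem{Berczi} K.~B\'erczi, E.~R.~B\'erczi-Kov\'acs, E.~Boros, F.~T.~Gedefa, N.~Kamiyama, T.~Kavitha, Y.~Kobayashi and K.~Makino. Envy-free relaxations for goods, chores, and mixed items. \emph{Theoretical Computer Science}, 2024. arXiv:2006.04428.

\bibitem{BKPR} U.~Bhaskar, G.~Kumar, Y.~Pandit and Rakshitha. EF1 allocations for identical trilean and separable single-peaked valuations. arXiv:2411.19881, 2024.

\bibitem{BSV} U.~Bhaskar, A.~R.~Sricharan and R.~Vaish. On approximate envy-freeness for indivisible chores and mixed resources. In \emph{APPROX/RANDOM}, 2021.

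\bibitem{BLV} V.~Bil\`o, M.~Loebl and C.~Vinci. Approximately envy-free and equitable allocations of indivisible items for non-monotone valuations. arXiv:2503.05695, 2025.

\bibitem{Budish} E.~Budish. The combinatorial assignment problem: Approximate competitive equilibrium from equal incomes. \emph{Journal of Political Economy}, 119(6), 2011.

\bibitem{GMV} P.~Gorantla, K.~Marwaha and S.~Velusamy. Fair allocation of a multiset of indivisible items. arXiv:2202.05186, 2022.

\bibitem{HPSY} H.~Hosseini, Vishwa Prakash HV, A.~Sethia and J.~Yadav. The landscape of almost equitable allocations. arXiv:2511.07395, 2025.

\bibitem{LMMS} R.~J.~Lipton, E.~Markakis, E.~Mossel and A.~Saberi. On approximately fair allocations of indivisible goods. In \emph{ACM Conference on Electronic Commerce}, 2004.

\bibitem{SV} N.~Shah and P.~Verma. Fair division under Boolean valuations: Beyond normalization. arXiv:2608.29497, 2026.

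\end{thebibliography}

\appendix
\section{Appendix}

\subsection{Deciding Existence}

\begin{proof}[Proof of Corollary~\ref{cor:hard}]
An allocation can be checked with polynomially many evaluations, so the problem is in NP.

For hardness, take the instance of Theorem~\ref{thm:main} with $n=14$ and seven agents of each valuation. It has $18$ items. Given a Boolean formula $\varphi$, add a set $E$ of new items, one per variable, and identify subsets of $E$ with truth assignments. Replace $v$ and $v'$ by
\[
\hat v(S)=v(S\setminus E),\qquad
\hat v'(S)=\begin{cases}
v(S\setminus E)&\text{if }S\cap E\text{ satisfies }\varphi,\\
v'(S\setminus E)&\text{otherwise.}
\end{cases}
\]
These valuations have circuits of polynomial size, and they coincide on all bundles avoiding $g$.

If $\varphi$ is unsatisfiable, the items of $E$ never affect any value. Deleting them from an EF1 allocation would give an EF1 allocation of the original instance, so there is none.

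Suppose that $X\subseteq E$ satisfies $\varphi$. Form the bundles $\{g\}\cup X$ and $\{z,w\}\cup(E\setminus X)$, three bundles of the form $\{y,w\}$, and nine singletons. Under both valuations, the bundle containing $z$ drops to value $-6$ when $z$ is deleted, and itself has the maximum value $2$. Every other bundle has value between $-6$ and $-3$, and has $\hi\ge-3$. Thus any assignment of these $14$ bundles is EF1.

For the query bound, let $|E|=m-18$ and answer all queries as if $\varphi$ were unsatisfiable. If fewer than $2^{|E|}$ queries are made, some $X\subseteq E$ differs from $S\cap E$ for every queried set $S$. The answers are then also consistent with $X$ being the only satisfying assignment, so the algorithm errs on one of the two instances.
\end{proof}

\subsection{Disagreement about Few Items}

We use two results for identical agents. The first is the theorem of Bhaskar et al.~\cite[Section~4]{BKPR} that every instance with identical trilean valuations has an EF1 allocation. The second is the identical case of the lower-witness construction of Hosseini et al.~\cite[Section~5]{HPSY}. We include a short version of their argument in the form we need.

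\begin{lemma}[\cite{HPSY}]\label{lem:witness}
For every nonnegative valuation $U$, there are a number $\theta$ and a partition $(B_1,\dots,B_n)$ of $M$ such that $\lo_U(B_j)\le\theta\le U(B_j)$ for all $j$.
\end{lemma}

\begin{proof}
Start with empty bundles, a pool $R=M$, and $\theta=0$. We maintain
\[
\lo_U(B_j)\le\theta\le U(B_j\cup S)\qquad\text{for all } j\text{ and all } S\subseteq R.
\]
Choose $j$ and $S\subseteq R$ minimising $U(B_j\cup S)$, and raise $\theta$ to this minimum. If $S=R$, move $R$ into $B_j$ and stop. Otherwise move $S$ and one further item of $R$ into $B_j$. The new $B_j$ has a child of value $\theta$, so the invariant is preserved, and the pool has shrunk.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:positive}]
Let $U(S)=\max_i v_i(S)$. In each case we choose a partition of $M$ into $n$ bundles, and for each bundle that meets $D$ we specify the valuation of its holder. At most $|D|$ bundles meet $D$, so distinct holders with the specified valuations are available. The other bundles are assigned arbitrarily. On these bundles and their children, every valuation equals $U$.

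(a) The valuation $U$ is trilean. Take an allocation that is EF1 when all agents have valuation $U$, and let the three values be $\alpha<\beta<\gamma$. For each bundle $S$, we claim that some agent $i$ satisfies
\[
\hi_{v_i}(S)=\gamma,\qquad\text{or}\qquad v_i(S)=U(S)\ \text{ and }\ \hi_{v_i}(S)=\hi_U(S).
\]
If $\hi_U(S)=\gamma$ or $U(S)=\alpha$, take an agent attaining $\hi_U(S)$. Otherwise $U(S)=\hi_U(S)=\beta$, and we take an agent attaining $U(S)$. Give $S$ to an agent with this valuation. Under the first alternative, she strongly envies no bundle. Under the second, since $v_i\le U$, strong envy under $v_i$ would imply strong envy under $U$.

(b) Apply Lemma~\ref{lem:witness} to $U$, and give each bundle $S$ to an agent with $v_i(S)=U(S)$. Every agent $i$ then has value at least $\theta$, while every bundle has $\lo_{v_i}\le\lo_U\le\theta$.

(c) Applying Lemma~\ref{lem:witness} to $-U$ gives a number $\theta$ and a partition with $U(S)\le\theta\le\hi_U(S)$ for each bundle $S$. Give each $S$ to an agent with $\hi_{v_i}(S)=\hi_U(S)$. Every agent then has $\hi\ge\theta$ for her own bundle, and values every bundle at most $\theta$.
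\end{proof}

\subsection{Two Types of Items}

\begin{proof}[Proof of Theorem~\ref{thm:twotypes}]
Let there be $q_1n+r_1$ and $q_2n+r_2$ items of the two types, where $0\le r_1\le r_2<n$. We use four kinds of bundles. For $a,b\in\{0,1\}$, a bundle of kind $S_{ab}$ has $q_1+a$ items of the first type and $q_2+b$ of the second. If $r_1=0$, the kinds $S_{00}$ and $S_{01}$ suffice, and any assignment is EF1. So assume that $r_1\ge1$.

The \emph{opposite} of $S_{ab}$ is $S_{1-a,1-b}$. Any two kinds that are not opposite are equal or differ by one item, so strong envy is possible only between opposite kinds. An agent \emph{rejects} a kind if, holding it, she would strongly envy its opposite. By~\eqref{eq:strong}, for an agent with valuation $u$,
\[
\begin{array}{lcl}
\text{rejecting }S_{00}&\text{implies}&u(S_{00})<\min\{u(S_{10}),u(S_{01})\},\\
\text{rejecting }S_{11}&\text{implies}&u(S_{00})>\max\{u(S_{10}),u(S_{01})\},\\
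\text{rejecting }S_{10}&\text{implies}&u(S_{10})<u(S_{00})<u(S_{01}),\\
\text{rejecting }S_{01}&\text{implies}&u(S_{01})<u(S_{00})<u(S_{10}).
\end{array}
\]
Hence each agent rejects at most one kind. Let $n_S$ be the number of agents who reject the kind $S$.

For each integer $t$ with $\max\{0,r_1+r_2-n\}\le t\le r_1$, the items can be partitioned into
\[
t,\qquad r_1-t,\qquad r_2-t,\qquad n-r_1-r_2+t
\]
bundles of kinds $S_{11}$, $S_{10}$, $S_{01}$ and $S_{00}$, respectively. Let $x_S(t)$ be the number of bundles of kind $S$. Call $S$ \emph{overloaded at $t$} if both $S$ and its opposite occur, and $n_S+x_S(t)>n$.

If no kind is overloaded at $t$, there is an EF1 allocation. To see this, join an agent to a bundle unless she rejects its kind and the opposite kind occurs. A set of bundles that includes two different kinds is adjacent to all $n$ agents. A nonempty set of bundles of a single kind $S$ is adjacent to at least $x_S(t)$ agents. Hall's theorem gives a perfect matching, which is an EF1 allocation.

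At the smallest value of $t$, one of $S_{00}$ and $S_{11}$ does not occur, so neither is overloaded. Take the largest $t$ at which neither is overloaded. If $t=r_1$, then $S_{10}$ does not occur, and no kind is overloaded. Otherwise some $S\in\{S_{00},S_{11}\}$ is overloaded at $t+1$, and so $n_S+x_S(t)\ge n$. For each $T\in\{S_{10},S_{01}\}$, we have $n_S+n_T\le n$ and $x_S(t)+x_T(t)\le n$. These give $n_T+x_T(t)\le n$, so again no kind is overloaded at $t$.
\end{proof}

\end{document}
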